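# Sharp Thresholds for All-Class Hinge Loss Bounds in Multiclass Classification Using Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora and Manwani (2020) bound an estimate of the hinge loss, summed over all $K$ classes, for bandit learners that explore uniformly at rate $\gamma$. We ask how good such bounds can be for the true all-class loss. Let $K\ge 3$, let instances have norm at most 1, and let comparators have norm at most $D$, where $D\ge4$ and the dimension is at least $D^2$. We study horizon-free bounds in expectation of the form $A+B\cdot(\text{comparator loss})$.

The coefficient $B$ has an exact threshold. For deterministic scores it is $K(K-1)/2$ under the hinge loss and $K^2/4$ under the squared hinge loss. For randomized scores it is $K/2$ and $(K+2)/4$. If $B$ lies between 1 and the threshold, a constant factor away from both, the best $A$ is $\Theta(K^2D^2/\gamma)$, and an efficient learner attains it. A constant factor above the threshold, $\gamma$ plays no role. The best $A$ is then $\Theta(K^2D^2)$, up to a factor $\log K$ for deterministic scores. Our learners for this range are improper and inefficient. For $\gamma>0$, $D^2\ge K$ and large $T$, we also show that the minimax hinge regret is $\Theta(K^{3/2}D\sqrt{T/\gamma})$.

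## 1. Introduction

A classifier with bandit feedback is told only whether its guess was right. The Banditron (Kakade et al., 2008) copes with this by guessing a uniformly random label with probability $\gamma$. Arora and Manwani (2020) combine this exploration with exact passive-aggressive updates (Crammer et al., 2006; Matsushima et al., 2010). Their analysis is unusual in that it charges the learner's whole score vector, with one hinge term per class. This all-class loss (Weston and Watkins, 1999) bounds the number of classes ranked above the true one.

Their bound for the algorithm EPABF uses squared hinge terms. It has an additive term of order $K^3D^2/\gamma^2$ and a comparator coefficient of order $K^6/\gamma^4$. Their bound for EPABF-I uses hinge terms and has an additive term of order $K^2D\sqrt T/\gamma$. Both are stated for an importance-weighted estimate of the loss. We study the best bounds of these shapes for the loss itself. Section 2.2 explains why we make this change.

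Most earlier work counts mistakes. Daniely and Helbertal (2013) show that $\tilde\Theta(KD^2)$ mistakes are optimal on separable data. For finitely many experts, deterministic learners must multiply the best expert's mistakes by $\Theta(K)$ (Filmus et al., 2024). Randomized learners can bring this coefficient arbitrarily close to 1, with an additive term logarithmic in $T$ (Allen-Zhu et al., 2018).

The closest work on losses of a whole ranking is Chaudhuri and Tewari (2017). They prove $\Theta(T^{2/3})$ regret for ranking a fixed number of items with feedback on the top item, and $O(T^{2/3})$ bounds for convex surrogates. We know of no earlier result that determines the comparator coefficient for the all-class loss, or its regret as a function of $K$, $D$ and $\gamma$.

Under the assumptions of Section 2, our contributions are as follows.

1. We find the exact coefficient at which a horizon-free bound stops depending on $\gamma$. We do so for both losses, and for both deterministic and randomized scores.
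2. We find the optimal additive term on either side of each threshold. The only gap is a factor $\log K$ above the deterministic threshold.
3. We find the minimax hinge regret for $D^2\ge K$ and large $T$.

The lower bounds place no restriction on the update rule, the memory or the running time.

## 2. Setting and Main Results

### 2.1 Protocol

Throughout, $K\ge3$, $p\in\{1,2\}$, $\gamma\in[0,1]$, $D\ge4$ and $\varepsilon\in(0,1]$. Instances lie in the unit ball of $\mathbb R^d$. The lower bounds assume $d\ge D^2$, and the upper bounds hold for all $d$. We read $1/0$ as $\infty$.

The loss of scores $\mathbf s\in\mathbb R^K$ on label $y$ is

$$\ell(\mathbf s,y)=\sum_{r\ne y}\phi(s_y-s_r),\qquad \phi(z)=(1-z)_+^p .$$

Trial $t$ proceeds as follows.

1. The adversary chooses $(\mathbf x^t,y^t)$, possibly depending on earlier trials, and reveals $\mathbf x^t$.
2. The learner outputs scores $\mathbf s^t$ and a label $\hat y^t\in\arg\max_r s^t_r$.
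3. The guess $\tilde y^t$ equals $\hat y^t$ with probability $1-\gamma$. Otherwise it is uniform on $[K]$.
4. The learner observes $\tilde y^t$ and $\mathbb I_{\{\tilde y^t=y^t\}}$. It suffers $\ell(\mathbf s^t,y^t)$.

A learner is *deterministic* if its output is a function of its observations, as in the EPABF algorithms. A *randomized* learner may also toss coins.

For $U\in\mathbb R^{K\times d}$, write $\ell^{*t}=\ell(U\mathbf x^t,y^t)$. A learner is *$(A,B)$-bounded at horizon $T$* if

$$\mathbb E\sum_{t=1}^T\ell(\mathbf s^t,y^t)\le A+B\,\mathbb E\sum_{t=1}^T\ell^{*t}$$

for every adversary and every fixed $U$ with Frobenius norm $\|U\|\le D$. It is *$(A,B)$-bounded* if this holds for all $T$.

### 2.2 The Estimated Loss

For $\gamma>0$, let $a_t=\mathbb I_{\{\tilde y^t=y^t\}}/P(\tilde y^t)$, where $P$ is the distribution of the guess. Arora and Manwani bound $\sum_{r=1}^K\tilde l_r^{\,p}$, where $\tilde l_r=(1-a_ts_{\tilde y^t}+s_r)_+$. By Jensen's inequality, this sum has mean at least $1+\ell(\mathbf s,y^t)$. Their comparator term is therefore at least $T$, even on separable data. This is why we use $\ell$ itself. Our lower bounds concern $\ell$ and do not contradict inequalities about $\tilde l$.

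The distinction matters for EPABF, whose update projects onto $\{\tilde l_r=0\ \forall r\}$. Repeat one unit-norm example, starting from zero weights. A right guess can only raise the true score, and a wrong guess sets every score to $-1$. Each wrong guess is thus followed by loss $K-1$, so the expected true loss grows linearly.

### 2.3 Results

Define

$$G=2^p+K-2,\qquad \mu=\min_{0\le g\le1}\Big[\tfrac1K(1+g)^p+\big(1-\tfrac1K\big)(1-g)^p\Big].\tag{1}$$

For $p=1$, the minimum is $\mu=2/K$, at $g=1$. For $p=2$, it is $\mu=4(K-1)/K^2$, at $g=1-2/K$. In both cases $2/K\le\mu\le1$. The thresholds are the following.

| | hinge ($p=1$) | squared hinge ($p=2$) |
|---|---|---|
| $B_{\rm rand}=G/2^p$ | $K/2$ | $(K+2)/4$ |
| $B_{\rm det}=(K-1)/\mu$ | $K(K-1)/2$ | $K^2/4$ |

Note that $B_{\rm det}\ge B_{\rm rand}\ge5/4$.

**Theorem 1 (Randomized lower bound).** *The following hold for every learner, even if the examples are fixed in advance.*

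*(a) If the learner is $(A,B)$-bounded at a horizon $T\ge D^2$ and $B\le(1-\varepsilon)B_{\rm rand}$, then*
$$A\ge\frac{\varepsilon^2}{160}\min\Big\{\frac{K^2D^2}{\gamma},\,KD\sqrt T\Big\}.$$

*(b) If the learner is $(A,B)$-bounded for some $B$, then $A\ge K^2D^2/10$.*

**Theorem 2 (Deterministic lower bound).** *If a deterministic learner is $(A,B)$-bounded and $B\le(1-\varepsilon)B_{\rm det}$, then $A\ge \varepsilon^2K^2D^2/(192\gamma)$.*

**Theorem 3 (Regret lower bound).** *Let $p=1$, $\gamma>0$ and $D^2\ge K$. For all $T\ge T_0(K,D,\gamma)$, every learner that is $(A,1)$-bounded at horizon $T$ has $A\ge K^{3/2}D\sqrt{T/\gamma}\,/480$.*

**Theorem 4 (IWGD bound).** *There is a learner, IWGD, that takes $O(Kd)$ time per trial and can be tuned to meet each of the following.*

*(a) For $\gamma>0$ and $B>1$, it is deterministic and $\big(\frac{B}{B-1}\frac{K^2D^2}{\gamma},B\big)$-bounded.*

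*(b) For $\gamma>0$, it is $\big(\frac{K^2D^2}{\gamma}+2K^{3/2}D\sqrt{T/\gamma},\,1\big)$-bounded at a given horizon $T$.*

*(c) For any $\gamma$, it is $\big(O(KD\sqrt T/\varepsilon^2),1+\varepsilon\big)$-bounded at a given horizon $T\ge K^2D^2$, using randomization.*

**Theorem 5 (GATE-I bound).** *For every $\gamma\in[0,1]$, some deterministic learner is $(A,(1+\varepsilon)B_{\rm det})$-bounded with $A=O(K^2D^2\varepsilon^{-3}\ln(K/\varepsilon))$.*

**Theorem 6 (GATE-II bound).** *For every $\gamma\in[0,1]$, some randomized learner is $(A,(1+\varepsilon)B_{\rm rand})$-bounded with $A=O(K^2D^2\varepsilon^{-4})$.*

The last two learners are inefficient, and their scores are not linear in $\mathbf x^t$. The table below collects the resulting optimal horizon-free values of $A$. Hidden constants depend only on $\varepsilon$.

| Range of $B$ | Deterministic | Randomized |
|---|---|---|
| $1+\varepsilon\le B\le(1-\varepsilon)B_{\rm rand}$ | $\Theta(K^2D^2/\gamma)$ | $\Theta(K^2D^2/\gamma)$ |
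| $(1+\varepsilon)B_{\rm rand}\le B\le(1-\varepsilon)B_{\rm det}$ | $\Theta(K^2D^2/\gamma)$ | $\Theta(K^2D^2)$ |
| $B\ge(1+\varepsilon)B_{\rm det}$ | $\Omega(K^2D^2)$, $O(K^2D^2\ln K)$ | $\Theta(K^2D^2)$ |

We use two elementary inequalities. Convexity gives $\phi(z)+\phi(-z)\ge2$. Hence, for every $S\subseteq[K]$,

$$\sum_{c\in S}\ \sum_{r\in S\setminus\{c\}}\phi(s_c-s_r)\ge|S|(|S|-1).\tag{2}$$

Also $(1-z)_++(1+z)_+\ge2$. Using Cauchy–Schwarz when $p=2$, we get for $\alpha,\beta>0$,

$$\alpha\phi(z)+\beta\phi(-z)\ge\frac{2^p\alpha\beta}{\alpha+\beta}.\tag{3}$$

Below, $\mathbf e_0,\mathbf e_1,\dots$ are orthonormal instances, and $\mathbf 1_j$ is the $j$-th unit vector of $\mathbb R^K$.

## 3. Proof of Theorem 1: Randomized Lower Bound

The comparator knows which class comes second. The learner can find this class only by guessing it in one of the rare trials where it is correct. The use of rare informative trials comes from apple tasting (Helmbold et al., 2000; van der Hoeven et al., 2021).

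**Proof of (a).** Let

$$n=\lfloor D^2/4\rfloor\ge D^2/5,\qquad \tau=\lfloor T/n\rfloor\ge \frac T{2n},\qquad \theta=\frac{\varepsilon}{16\tau}\min\Big\{\sqrt\tau,\frac K\gamma\Big\}.$$

Draw $c_1,\dots,c_n$ independently and uniformly from $\{2,\dots,K\}$. Phase $i$ shows $(\mathbf e_0+\mathbf e_i)/\sqrt2$ for $\tau$ trials. Each trial is independently *rare* with probability $\theta$. The label is $c_i$ in rare trials and 1 otherwise. Any trials left after the last phase repeat its instance with label 1.

Take the comparator with rows $\mathbf u_1=2\sqrt2\,\mathbf e_0$ and $\mathbf u_r=\sqrt2\sum_{i:c_i=r}\mathbf e_i$ for $r\ge2$. Then $\|U\|^2=8+2n\le D^2$. In phase $i$ it gives score 2 to class 1, score 1 to class $c_i$, and score 0 to the rest. Its expected loss in the phase is $2^p\theta\tau$.

Fix a phase, condition on the past, and write $c=c_i$ and $m=K-1$. Consider a *reference run* with the same coins and the same rare trials, in which every guess in a rare trial is declared wrong. This run is independent of $c$, and $\mathbf s^t,\hat y^t,\tilde y^t$ now refer to it.

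Let $S^t\subseteq\{2,\dots,K\}$ contain the classes not guessed in any rare trial of the phase before $t$. Put $\kappa_t=|S^t|/m$. If $c\in S^t$, the real run also outputs $\mathbf s^t$. So the real expected loss in trial $t$ is at least the mean of

$$Y_t=\frac1m\sum_{c\in S^t}\big[(1-\theta)\ell(\mathbf s^t,1)+\theta\,\ell(\mathbf s^t,c)\big].$$

We have $1-\theta\ge1/2$, and $\ell(\mathbf s^t,1)\ge1$ whenever $\hat y^t\ne1$. Therefore

$$(1-\theta)\ell(\mathbf s^t,1)\ge\tfrac14\mathbb I_{\{\hat y^t\ne1\}}+\tfrac14\phi(s^t_1-s^t_c).$$

Apply Eq. (3) to the pair $(1,c)$ and Eq. (2) to $S^t$. Since $2^p+|S^t|-1\ge\kappa_tG$, we get

$$Y_t\ge\frac{\kappa_t}{4}\mathbb I_{\{\hat y^t\ne1\}}+\theta(1-4\theta)\,G\kappa_t^2.\tag{4}$$

Let $X=\mathbb E\sum_t\kappa_t\mathbb I_{\{\hat y^t\ne1\}}$, summed over the phase. The value $\kappa_t$ can drop only in a rare trial with $\tilde y^t\ne1$, and then by $1/m$. Also $\kappa_t^2-\kappa_{t+1}^2\le2\kappa_t(\kappa_t-\kappa_{t+1})$. Hence, throughout the phase,

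$$\mathbb E\,\kappa_t^2\ge1-\frac{2\theta}{m}(\gamma\tau+X).$$

Summing Eq. (4), the expected loss in the phase is at least

$$X\Big(\frac14-\frac{2\theta^2\tau G}{m}\Big)+\theta\tau G\Big(1-4\theta-\frac{2\theta\tau\gamma}{m}\Big)\ge\Big(1-\frac\varepsilon2\Big)\theta\tau G.$$

Here we used $\theta^2\tau\le1/256$, $G/m\le5/2$, $4\theta\le\varepsilon/4$ and $2\theta\tau\gamma/m\le\varepsilon/4$.

We have $2^pB\le(1-\varepsilon)G$ and $G\ge K$. Averaging the assumed bound over the random sequences and their comparators gives

$$A\ge\frac\varepsilon2\,n\theta\tau G\ge\frac{\varepsilon^2K}{32}\min\Big\{n\sqrt\tau,\frac{nK}\gamma\Big\}\ge\frac{\varepsilon^2}{160}\min\Big\{KD\sqrt T,\frac{K^2D^2}{\gamma}\Big\}.$$

**Proof of (b).** We use the repeated-instance construction of Daniely and Helbertal (2013). For $1\le i\le\lfloor D^2\rfloor$, show $\mathbf e_i$ for $\lceil K/2\rceil$ trials with one uniformly random label $c_i$. The comparator with $U\mathbf e_i=\mathbf 1_{c_i}$ has zero loss.

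In the reference run that declares every guess in the phase wrong, each trial starts with $k\ge(K+1)/2$ unguessed classes. By Eq. (2), the real expected loss in that trial is at least $\mathbb E[k(k-1)]/K\ge2K/9$. Thus $A\ge\lfloor D^2\rfloor K^2/9\ge K^2D^2/10$. ■

## 4. Proof of Theorem 2: Deterministic Lower Bound

**Proof** First let $\gamma>0$. Put $n=\lfloor(D^2-1)/5\rfloor\ge D^2/8$ and $N=\lceil\varepsilon K/(8\gamma)\rceil$. For each phase $i\le n$, independently draw a uniform ordered pair $(c,c')$ of distinct classes.

Phase $i$ shows $\mathbf e_i$. The adversary can compute $\hat y^t$, and it sets

$$y^t=\begin{cases}c,&\hat y^t\ne c,\\ c',&\hat y^t=c.\end{cases}$$

The phase ends after $N$ trials or at the first right guess, whichever is earlier. After the last phase, we pad to $nN$ trials with the example $(\mathbf e_0,1)$.

Let $g$ attain the minimum in Eq. (1). Take $U\mathbf e_0=\mathbf 1_1$ and $U\mathbf e_i=(1+g)\mathbf 1_c+\mathbf 1_{c'}$. Then $\|U\|^2\le1+5n\le D^2$. This comparator loses $(1-g)^p$ on label $c$ and $(1+g)^p$ on label $c'$.

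Fix a phase and condition on the past. Consider the reference run of length $N$ in which every guess is declared wrong. It is independent of $(c,c')$, and the real outputs form a prefix of its outputs. In each reference trial, $\hat y^t=c$ has probability $1/K$. So the comparator's expected loss in the phase is at most $N\mu$.

Let $E$ be the set of classes drawn by uniform exploration in the first $N-1$ reference trials. Put $S=[K]\setminus E$ and $k=|S|$. Then $\mathbb E|E|\le\gamma(N-1)\le\varepsilon K/8$.

Given the reference run, the event $c,c'\in S$ has probability $\frac{k(k-1)}{K(K-1)}$. On this event the real phase lasts all $N$ trials, and $y^t$ is uniform on $S\setminus\{\hat y^t\}$. The term of class $\hat y^t$ in the loss is at least 1, since that class has a top score. With Eq. (2), the conditional mean loss is at least $k-1$. Moreover,

$$\frac{k(k-1)^2}{K(K-1)}\ge(K-1)\Big(1-\frac{|E|}K-\frac{2|E|}{K-1}\Big)\ge(K-1)\Big(1-\frac{4|E|}K\Big).$$

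The learner's expected loss in the phase is therefore at least $N(K-1)(1-\varepsilon/2)$. Since $B\mu\le(1-\varepsilon)(K-1)$, averaging over the pairs gives

$$A\ge\frac\varepsilon2\,nN(K-1)\ge\frac{\varepsilon^2K^2D^2}{192\gamma}.$$

If $\gamma=0$, then $E$ is empty and $N$ is arbitrary, so no finite $A$ is possible. ■

**Remark.** The threshold is unchanged if the examples must be fixed in advance. Use a single phase of $N=\lceil\varepsilon/(2\gamma)\rceil$ trials, with labels computed from the reference run in which no exploration occurs. The real outputs agree with that run with probability at least $1-\varepsilon/2$, independently of $(c,c')$. This gives $A\ge\varepsilon^2(K-1)/(4\gamma)$.

## 5. Proof of Theorem 3: Regret Lower Bound

**Proof** We use Assouad's method. Let $n=\lfloor D^2/K\rfloor$, $\tau=\lfloor T/n\rfloor$ and $\theta=K/(5\sqrt{\gamma\tau})$. For large $T$ we have $\theta\le1/(2K)$.

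Phase $i\le n$ shows $\mathbf e_i$ for $\tau$ trials and has its own signs $\sigma_3,\dots,\sigma_K\in\{\pm1\}$. Labels are independent. Label 1 has probability $3/4$, and label $r\ge2$ has probability $\nu_r/4$, where

$$\nu_r=\frac{1+\theta\sigma_r}{K}\ \ (r\ge3),\qquad \nu_2=\frac{2-\theta\sum_{r\ge3}\sigma_r}{K}.$$

Leftover trials use the distribution of the last phase. The comparator scores in a phase are $\mathbf u=(1,0,u_3,\dots,u_K)$ with $u_r=(\sigma_r-1)/2$. Thus $\|U\|^2\le nK\le D^2$.

Shift the learner's scores so that $s_1=1$. Then $\ell(\mathbf s,1)=\sum_{r\ge2}(s_r)_+$. For $y\ge2$,

$$\ell(\mathbf s,y)=K+\sum_{r\ge2}s_r-Ks_y+\sum_{r\ne y}(s_y-s_r-1)_+ .$$

The last sum vanishes at $\mathbf s=\mathbf u$. So the expected one-trial regret $R(\mathbf s)$ satisfies

$$4R(\mathbf s)\ge3\sum_{r\ge2}(s_r)_+-(K\nu_2-1)s_2+\sum_{r\ge3}\big[\theta\sigma_r(u_r-s_r)+\nu_2(s_2-s_r-1)_+\big].$$

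Let $\bar s_r$ be $s_r$ clipped to $[-1,0]$. Then

$$\sigma_r(u_r-s_r)\ge|u_r-\bar s_r|-(s_r)_+-(s_2-s_r-1)_+-(-s_2)_+ .$$

Since $K\nu_2-1\in[\frac12,\frac32]$, $\theta K\le\frac12$ and $\theta\le\nu_2$, it follows that

$$4R(\mathbf s)\ge\sum_{r\ge2}(s_r)_++\theta\sum_{r\ge3}|u_r-\bar s_r|\ge\mathbb I_{\{\hat y\ne1\}}+\theta\sum_{r\ge3}|u_r-\bar s_r|.\tag{5}$$

Let $X$ be the expected number of trials with $\hat y^t\ne1$.

- **Case 1:** $X\ge\gamma\tau/K$ for some choice of all the signs. By Eq. (5), the regret is at least $\gamma\tau/(4K)$. This is linear in $T$, so it exceeds the claimed bound for large $T$.

- **Case 2:** $X<\gamma\tau/K$ for every choice. Flip one sign $\sigma_r$ of one phase. Only the success probabilities of guesses $2$ and $r$ in that phase change. They change by $\theta/(2K)$ and lie in $[\frac1{8K},\frac14]$, so each such guess contributes KL divergence at most $3\theta^2/K$.

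  The expected number of these guesses is at most $2\gamma\tau/K+X\le3\gamma\tau/K$. By the chain rule, the transcripts up to the end of the phase have divergence at most $9\theta^2\gamma\tau/K^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

  Hence $\mathbb E|u_r-\bar s^t_r|\ge1/4$ on average over the signs. By Eq. (5), some choice of signs gives regret at least

  $$\frac{n\tau(K-2)\theta}{16}=\frac{K(K-2)}{80}\,n\sqrt{\frac\tau\gamma}\ge\frac{K^{3/2}D}{480}\sqrt{\frac T\gamma}.\qquad■$$

## 6. Derivation of IWGD Updates

IWGD is importance-weighted gradient descent. As in the Banditron, the importance weight multiplies the gradient. Its analysis uses the usual self-bounding argument (see, e.g., van der Hoeven et al., 2021).

The parameters are $B>1$ and $\rho\in[0,1]$, with $\chi=\max\{\gamma,\rho\}>0$. Start from $W^1=0$. In trial $t$, let $\mathbf v=W^t\mathbf x^t$ and let $j^t$ be a top class of $\mathbf v$.

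- With probability $1-\rho$, output $\mathbf s^t=\mathbf v$ and $\hat y^t=j^t$.
- With probability $\rho$, pick a uniform class $r$, raise its score to $v_{j^t}$, and output the result with $\hat y^t=r$.

Every class is then guessed with probability $P(r)\ge\chi/K$, averaging over these coins as well. Hence $\mathbb E\,a_t=1$ and $\mathbb E\,a_t^2\le K/\chi$.

Write $y=y^t$, and for $r\ne y$ let $l_r=(1-v_y+v_r)_+$. Put $c_r=\mathbb I_{\{l_r>0\}}$ if $p=1$, and $c_r=2l_r$ if $p=2$. The update is

$$W^{t+1}=W^t-\eta\,a_t\,\mathbf h\,(\mathbf x^t)^\top,\qquad \mathbf h=\sum_{r\ne y}c_r(\mathbf 1_r-\mathbf 1_y).$$

It needs $y$ only when the guess is right. With $b=\min\{B,2\}$, the step size is $\eta=2\xi\chi/K^2$, where $\xi=b-1$ for $p=1$ and $\xi=(B-1)/(4B)$ for $p=2$.

## 7. Proof of Theorem 4: IWGD Bound

**Proof** Let $l_r^*=(1-(U\mathbf x^t)_y+(U\mathbf x^t)_r)_+$. We choose a matrix $V$ according to the loss.

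- **Case 1:** $p=1$. With $V=bU$,
$$\mathbf h\cdot(W^t-V)\mathbf x^t\ge\sum_{r\ne y}c_r\,(l_r+b-1-bl_r^*)\ge\ell(\mathbf v,y)-B\ell^{*t}+\xi\sum_{r\ne y}c_r^2 .$$

- **Case 2:** $p=2$. With $V=U$, and using $2l_rl_r^*\le l_r^2/B+B(l_r^*)^2$,
$$\mathbf h\cdot(W^t-V)\mathbf x^t\ge\sum_{r\ne y}2l_r(l_r-l_r^*)\ge\ell(\mathbf v,y)-B\ell^{*t}+\xi\sum_{r\ne y}c_r^2 .$$

Let $\Delta_t=\|W^t-V\|^2-\|W^{t+1}-V\|^2$. We have $\|\mathbf h\|^2\le K\sum_rc_r^2$. Conditioning on the past and the current example,

$$\frac{\mathbb E\,\Delta_t}{2\eta}\ge\ell(\mathbf v,y)-B\ell^{*t}+\Big(\xi-\frac{\eta K^2}{2\chi}\Big)\sum_{r\ne y}c_r^2=\ell(\mathbf v,y)-B\ell^{*t}.$$

The $\Delta_t$ sum to at most $\|V\|^2$, and in both cases $\|V\|^2/(2\eta)\le\frac{B}{B-1}\frac{K^2D^2}{\chi}$.

It remains to account for raised scores. Raising the score of $y$ cannot increase the loss. Raising another score changes one term to $\phi(v_y-v_{j^t})$. This equals 1 if $y=j^t$, and is at most $\ell(\mathbf v,y)$ otherwise.

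These estimates hold trial by trial. They therefore apply when IWGD is run only on a set $I$ of trials, provided membership in $I$ is decided before each trial's coins are tossed. Let $N_I=|\{t\in I:y^t=j^t\}|$. Then

$$\mathbb E\sum_{t\in I}\ell(\mathbf s^t,y^t)\le(1+\rho)\Big[B\,\mathbb E\sum_{t\in I}\ell^{*t}+\frac{B}{B-1}\frac{K^2D^2}{\chi}\Big]+\rho\,\mathbb EN_I.\tag{6}$$

Part (a) is the case $\rho=0$. For (b), apply (a) with $B-1=D\sqrt{K/(\gamma T)}$. The best comparator has expected loss at most $KT$, as $U=0$ shows. For (c), apply Eq. (6) with $B=1+\varepsilon/3$ and $\rho=\varepsilon KD/(3\sqrt T)$. ■

## 8. Derivation of the Gate Updates

The last two learners share a subroutine, the *gate*, which can learn from a wrong guess. It runs exponential weights over all sequences of Perceptron-like corrections. Weighting such hypothetical runs goes back to Auer and Long (1999) and Ben-David et al. (2009). Here we need a version that is horizon-free and loses only a factor $1+\varepsilon/2$.

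For $\mathbf v\in\mathbb R^K$, fix a top class. Let $g(\mathbf v)$ be the gap between the two largest scores, capped at 1. Define

$$\lambda(\mathbf v,y)=\begin{cases}1-g(\mathbf v),&y\text{ is the top class},\\ 1+g(\mathbf v),&\text{otherwise}.\end{cases}$$

Then

$$\lambda(\mathbf v,y)\le\max_{r\ne y}(1-v_y+v_r)_+.\tag{7}$$

The gate has a parameter $\delta\in(0,1]$. Put $\zeta=\varepsilon/20$ and $\beta=\zeta^2\delta/2$. Its state is a distribution $Q$ on matrices, initially concentrated at 0.

**Query.** Given $\mathbf x^t$, draw $V\sim Q$ and repeat the following step. With probability $1-\beta$, stop. Otherwise add $\pm\zeta\mathbf x^t$ to one row, with the row and sign uniform. Let $Q'$ be the law of the final matrix $V$. The gate reports the law $\pi^t$ of $V\mathbf x^t$.

**Charge.** After the feedback, the learner may submit a function $f^t$ with a weight $\omega_t\in(0,1]$. They must satisfy

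$$0\le f^t(\cdot)\le\omega_t\,\lambda(\cdot,y^t)^p,\qquad \mathbb E_{\pi^t}f^t\ge\delta .$$

The new state is $Q(V)=Q'(V)\,e^{-\zeta f^t(V\mathbf x^t)}/Z_t$, where $Z_t$ normalizes. Without a charge, the state stays as it was before the query.

**Lemma 7.** *Let $J$ be the set of charged trials. On every run, and for every $\|U\|\le D$,*

$$\sum_{t\in J}\mathbb E_{\pi^t}f^t\le\Big(1+\frac\varepsilon2\Big)\sum_{t\in J}\omega_t\ell^{*t}+\Lambda,\qquad \Lambda=O\Big(\frac{D^2}{\varepsilon^3}\ln\frac K{\varepsilon\delta}\Big).$$

**Proof** Let $U'=(1+2\zeta)U$. We follow one sequence of corrections. In each charged trial, while some coordinate of $(V-U')\mathbf x^t$ exceeds $\zeta$ in absolute value, add $\pm\zeta\mathbf x^t$ to that row so as to reduce it.

Each move lowers $\|V-U'\|^2$ by at least $\zeta^2$. So there are $M\le2D^2/\zeta^2$ moves in total. After the moves of trial $t$, the vector $\mathbf v^t=V\mathbf x^t$ is within $\zeta$ of $U'\mathbf x^t$ in every coordinate. Hence, for all $y$ and $r$,

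$$1-v^t_y+v^t_r\le(1+2\zeta)\big(1-(U\mathbf x^t)_y+(U\mathbf x^t)_r\big).$$

By Eq. (7), $f^t(\mathbf v^t)\le(1+2\zeta)^2\omega_t\ell^{*t}$.

The product of the normalizers is the total weight of all correction sequences. Keeping only ours gives

$$\prod_{t\in J}Z_t\ge(1-\beta)^{|J|}\Big(\frac{\beta}{2K}\Big)^M\exp\Big(-\zeta\sum_{t\in J}f^t(\mathbf v^t)\Big).$$

Since $0\le f^t\le4$, we have $\ln Z_t\le-\zeta(1-2\zeta)\mathbb E_{\pi^t}f^t$. Also $-\ln(1-\beta)\le2\beta\le\zeta^2\,\mathbb E_{\pi^t}f^t$ for each $t\in J$. Taking logarithms and dividing by $\zeta$,

$$(1-3\zeta)\sum_{t\in J}\mathbb E_{\pi^t}f^t\le(1+2\zeta)^2\sum_{t\in J}\omega_t\ell^{*t}+\frac M\zeta\ln\frac{2K}\beta .$$

Finally, $(1+2\zeta)^2/(1-3\zeta)\le1+10\zeta=1+\varepsilon/2$. ■

For a class $j$, we will use the two functions

$$f_j^+(\mathbf v)=\lambda(\mathbf v,j)^p,\qquad f_j^-(\mathbf v)=\min_{r\ne j}\lambda(\mathbf v,r)^p .$$

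The first is at most $\lambda(\cdot,y^t)^p$ when $y^t=j$, and the second is when $y^t\ne j$. Let $F_j^\pm$ denote their means under $\pi^t$.

The $p$-th roots of $f_j^+$ and $f_j^-$ sum to 2 at every $\mathbf v$. The average of $f_j^-(\mathbf v)$ over $j$ is the expression minimized in Eq. (1), evaluated at $g(\mathbf v)$. With Minkowski's inequality, these two facts give

$$(F_j^+)^{1/p}+(F_j^-)^{1/p}\ge2,\qquad \max_jF_j^-\ge\mu.\tag{8}$$

If $\gamma>1/2$, Theorems 5 and 6 follow from Theorem 4(a) with $B=5/4$. We therefore assume $\gamma\le1/2$ below. The guess then equals $\hat y^t$ with probability $q=1-\gamma+\gamma/K\ge1/2$.

## 9. Proof of Theorem 5: GATE-I Bound

**Proof** GATE-I uses the gate with $\delta=1/(2K)$. In each trial it picks a class $j$ maximizing $F_j^-$ and sets $w=\min\{1,(F_j^+/\mu)^{1/p}\}$. It outputs $\hat y^t=j$ and

$$\mathbf s^t=\begin{cases}(1-w)\mathbf 1_j,&w\ge1/2,\\ \mathbf 1_j,&w<1/2.\end{cases}$$

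It charges only when $\tilde y^t=j$, always with weight 1. A wrong guess is charged $f_j^-$. A right guess is charged $f_j^+$ if $w\ge1/2$, and is not charged otherwise. Each charge has mean at least $\mu/4\ge\delta$.

We claim that whenever $\tilde y^t=j$, the loss is at most $B_{\rm det}$ times the mean of the charge, counting a missing charge as zero.

- **Case 1:** $w=1$. The loss is $K-1=B_{\rm det}\mu$, and both $F_j^+$ and $F_j^-$ are at least $\mu$.

- **Case 2:** $1/2\le w<1$. If $y^t=j$, the loss is $(K-1)w^p=B_{\rm det}F_j^+$. Otherwise the loss is $(2-w)^p+K-2$. By Eq. (8), it suffices to show
$$\big((2-w)^p+K-2\big)^{1/p}\le B_{\rm det}^{1/p}\,\big(2-w\mu^{1/p}\big).$$
The left side is convex in $w$ and the right side is affine, so we check the ends of $[0,1]$. At $w=0$ the inequality says $B_{\rm rand}\le B_{\rm det}$. At $w=1$ it says $\mu\le1$.

- **Case 3:** $w<1/2$. If $y^t=j$, the loss is zero. Otherwise it is $G$, and Eq. (8) gives $F_j^-\ge(3/2)^p$. For $K\ge3$ we have $K\le\frac34K(K-1)$ and $K+2\le\frac9{16}K^2$. So $G\le(3/2)^pB_{\rm det}$ for both losses.

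Lemma 7 now gives

$$\sum_t\mathbb I_{\{\tilde y^t=\hat y^t\}}\ell(\mathbf s^t,y^t)\le B_{\rm det}\Big[\Big(1+\frac\varepsilon2\Big)\sum_t\mathbb I_{\{\tilde y^t=\hat y^t\}}\ell^{*t}+\Lambda\Big].$$

Each indicator has conditional mean $q$. Taking expectations and dividing by $q$ proves the theorem with $A=2B_{\rm det}\Lambda$. ■

## 10. Proof of Theorem 6: GATE-II Bound

GATE-II adds exploration only when the gate doubts the class proposed by IWGD. If the doubt turns out to be unfounded, the gate is charged, and this pays for the exploration.

**Proof** Let $\delta_0=(\varepsilon/4)^p$. GATE-II runs the gate with $\delta=\delta_0/10$. It also runs IWGD with $B=11/10$ and $\rho=\delta_0/20\le1/80$. In trial $t$, let $j=j^t$ be the top class of $W^t\mathbf x^t$.

- **Case 1:** $F_j^+\le\delta_0$. Output $\mathbf s^t=\mathbf 1_j$ and leave IWGD unchanged. If $\tilde y^t=j$ and the guess is wrong, charge $f_j^-$ with weight 1.

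- **Case 2:** $F_j^+>\delta_0$. Let IWGD play the trial and update. If $\tilde y^t=j$ and the guess is right, charge $f_j^+/10$ with weight $1/10$.

In Case 1, Eq. (8) gives $F_j^-\ge(2-\varepsilon/4)^p\ge2^p(1-\varepsilon/4)$. The loss is zero if $y^t=j$. Otherwise it is $G\le B'F_j^-$, where $B'=B_{\rm rand}/(1-\varepsilon/4)$. In both cases, every charge has mean at least $\delta$.

Let $L_i$ and $L_i^*$ be the expected total losses of the learner and the comparator over the trials of Case $i$. Let $N$ be the expected number of Case 2 trials with $y^t=j$.

The event $\tilde y^t=j$ has conditional probability $q$ in Case 1. In Case 2 its conditional probability lies in $[(1-\rho)q,\,q]$. Taking expectations in Lemma 7 and dividing by $q$,

$$\frac{L_1}{B'}+\frac{(1-\rho)\delta_0}{10}N\le\Big(1+\frac\varepsilon2\Big)\Big(L_1^*+\frac{L_2^*}{10}\Big)+2\Lambda .$$

We have $B'(1-\rho)\delta_0/10\ge\rho$ and $B'(1+\varepsilon/2)\le(1+\varepsilon)B_{\rm rand}$. Therefore

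$$L_1+\rho N\le(1+\varepsilon)B_{\rm rand}\Big(L_1^*+\frac{L_2^*}{10}\Big)+2B'\Lambda.\tag{9}$$

Next apply Eq. (6) to the trials of Case 2. Since $\frac{81}{80}\cdot\frac{11}{10}\le\frac98\le\frac9{10}B_{\rm rand}$,

$$L_2-\rho N\le\frac9{10}B_{\rm rand}L_2^*+\frac{12K^2D^2}{\rho}.\tag{10}$$

Adding Eq. (9) and Eq. (10) cancels $N$:

$$L_1+L_2\le(1+\varepsilon)B_{\rm rand}(L_1^*+L_2^*)+2B'\Lambda+\frac{12K^2D^2}\rho .$$

Because $B'\le K$ and $\ln(K/\varepsilon)\le K/\varepsilon$, the additive term is $O(K^2D^2\varepsilon^{-4})$. ■

## 11. Conclusion

For the all-class loss, the two thresholds have different causes. A learner that rarely explores cannot find the second-best class, which forces the coefficient $B_{\rm rand}$. A deterministic learner can be kept from the best class as well, which forces $B_{\rm det}$. Theorems 5 and 6 show that nothing forces a larger coefficient.

We have not settled what happens exactly at the thresholds, or whether the factor $\ln K$ in Theorem 5 is needed. We also leave open whether the gate can be made efficient. That would give a polynomial horizon-free mistake bound on margin-separable data, where the efficient algorithm of Beygelzimer et al. (2019) has a superpolynomial one.

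## References

Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. In *ICML*, 2018.

M. Arora and N. Manwani. Exact passive-aggressive algorithms for multiclass classification using bandit feedbacks. In *ACML*, PMLR 129:369–384, 2020, with supplementary material.

P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181, 1999.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

S. Chaudhuri and A. Tewari. Online learning to rank with top-k feedback. *Journal of Machine Learning Research*, 18, 2017.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

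A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. In *COLT*, 2013.

Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.

D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161:85–139, 2000.

S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Efficient bandit algorithms for online multiclass prediction. In *ICML*, 2008.

S. Matsushima, N. Shimizu, K. Yoshida, T. Ninomiya, and H. Nakagawa. Exact passive-aggressive algorithm for multiclass classification using support class. In *SDM*, 2010.

D. van der Hoeven, F. Fusco, and N. Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. In *NeurIPS*, 2021.

J. Weston and C. Watkins. Support vector machines for multi-class pattern recognition. In *ESANN*, 1999.
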